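# A Short Proof of the Regret Bound for Probably Anytime-Safe Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probably anytime-safe combinatorial semi-bandit, an agent repeatedly selects at most $K$ of $L$ items. With probability at least $1-\delta$, every one of its $T$ selections must respect a variance budget. Hou, Tan and Zhong (2023) designed the algorithm PASCombUCB for this problem and proved a problem-dependent bound on its regret. We give a short proof of that bound for the same algorithm with the same parameters. One confidence width controls all three sources of regret, and one self-bounding inequality sums it over time. The only concentration result used is Hoeffding's inequality. The bound holds at every horizon, with explicit constants and a hardness parameter at most one sixth of the original. We prove the safety guarantee whenever $T^7\ge 21L\delta^3$, and show that it is false without some condition relating $T$ to $L$.

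## 1. Introduction

Mateo runs a café and offers at most $K$ of his $L$ dishes each day. He wants to learn which menu earns the most. His cash reserve is small, so he cannot afford even one menu whose takings are too volatile. When a promising menu might be too risky, he can spread its dishes over several days and still learn about each of them. How much does this caution cost him?

Hou, Tan and Zhong (2023), henceforth HTZ, formalized this question and analyzed this strategy under the name PASCombUCB. Their main theorem (Theorem 4.1 there) bounds its regret by a term for suboptimality, a term for safeness-checking and a constant. The proof separates four classes of solutions, and treats each with an infinite sequence of events. We show that a much shorter argument suffices.

**Literature review.** For unconstrained semi-bandits, Kveton et al. (2015) obtained the rate $O(KL\ln T/\Delta)$ using the sequence of events that HTZ adapt. Wang and Chen (2017) replaced that sequence by a short argument called *reverse amortization*. Neither paper has a safety constraint.

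In the *self-bounding* technique, the regret is bounded in terms of itself and the inequality is then solved. We borrow this idea from best-of-both-worlds analyses (Wei and Luo, 2018; Zimmert and Seldin, 2021; Zimmert et al., 2019). We also carry the shortfall of the optimal solution's index as a random variable, as in the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Ch. 9).

In safe bandits with softly penalized violations, Chen et al. (2022) showed that the larger of an arm's reward gap and safety gap limits how often it is played. Gangrade et al. (2022) bound both gaps by one confidence width in linear bandits. Our combined gap follows this idea and adds an entry for splitting. Hu et al. (2026) study semi-bandits with a cumulative baseline guarantee, which does not imply the constraint considered here. We know of no earlier proof of the theorem of HTZ other than their own.

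**Main Contributions.** Our first contribution is a short, self-contained proof of the theorem. A single signed gap replaces the four classes in the analysis of safeness-checking. A single application of Lemma B.2 then counts the phases in which a given amount of splitting occurs. The same lemma bounds the regret due to suboptimality.

Secondly, the regret bound is explicit at every horizon and contains no iterated logarithms. The problem-independent upper bound of HTZ follows in a few lines.

Lastly, we make explicit a mild condition on the horizon for the safety claim, and give an example showing that such a condition is needed. We do not revisit the lower bounds of HTZ.

## 2. Problem Setup

We use the model of HTZ and write $[m]=\{1,\dots,m\}$. An instance $\Lambda=(E,\mathcal A_K,\nu,\bar\sigma^2)$ has *items* $E=[L]$ and a downward-closed family $\mathcal A_K$ of *solutions*, each of size at most $K$. Items that lie in no solution are discarded.

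The reward law $\nu_i$ is supported on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. It is $\sigma^2$-sub-Gaussian for a known $\sigma^2<\bar\sigma^2$, so $\sigma_i^2\le\sigma^2$. A set in a subscript denotes a sum over its items, as in $\mu_S=\sum_{i\in S}\mu_i$ and $\sigma_S^2=\sum_{i\in S}\sigma_i^2$. No solution has $\sigma_S^2=\bar\sigma^2$.

The *safe set* is $\mathcal S=\{S\in\mathcal A_K:\sigma_S^2<\bar\sigma^2\}$. It has a unique member $S^\star$ of largest mean $\mu^\star$. Put
$$\Delta_S=\mu^\star-\mu_S,\qquad \Delta^{\rm v}_S=|\sigma_S^2-\bar\sigma^2|.$$
The *suboptimal set* is $\mathcal B=\{S:\Delta_S>0\}$. The *risky set* is $\mathcal R=\{S\ne S^\star:\Delta_S\le0\}$, and all its members are unsafe.

At step $t$ the agent picks $S_t\in\mathcal A_K$ based on the past and observes $W_i(t)\sim\nu_i$ for each $i\in S_t$. The vectors $W(t)$ are i.i.d. over time. We do not need independence across items. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{S_t}$, and the *probably anytime-safe constraint* is
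$$\mathbb P[\,S_t\in\mathcal S\text{ for all }t\in[T]\,]\ge1-\delta. \tag{1}$$

**Definition 2.1.** An algorithm is *$\{\delta_T\}$-variance-constrained consistent* if $\mathrm{Reg}(T)=o(T^a)$ for all $a>0$ and (1) holds with $\delta=\delta_T$ at each horizon $T$.

## 3. The Algorithm: PASCombUCB

We recall the algorithm with the parameters that HTZ use in their theorem. Let $T\ge2$, fix $\epsilon\in(0,1)$, and set
$$q=\Big\lfloor\frac{\bar\sigma^2}{\sigma^2}\Big\rfloor,\qquad Q=\Big\lceil\frac Kq\Big\rceil,\qquad \gamma=\frac{(1+\epsilon)(1+\sqrt\epsilon)^2}{2}\in\Big(\frac12,4\Big).$$

**Statistics.** Let $\hat\mu_{i,n}$ and $\hat\sigma^2_{i,n}$ be the sample mean and sample variance (with divisor $n$) of the first $n$ observations of item $i$. Define
$$\mathrm{lil}(n,\omega)=\sqrt{\frac\gamma n\ln\frac{\ln((1+\epsilon)n)}{\omega}},$$
$$\alpha(n)=\mathrm{lil}(n,T^{-2}),\qquad \beta_{\rm l}(n)=3\alpha(n),\qquad \beta_{\rm u}(n)=3\,\mathrm{lil}(n,\delta T^{-2}).$$
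Let $T_i(p-1)$ be the number of observations of $i$ made before phase $p$. With $n=T_i(p-1)$, phase $p$ uses the confidence bounds
$$U_i^\mu=\hat\mu_{i,n}+\alpha(n),\qquad U_i^{\rm v}=\min\{\hat\sigma^2_{i,n}+\beta_{\rm u}(n),\sigma^2\},\qquad L_i^{\rm v}=\max\{\hat\sigma^2_{i,n}-\beta_{\rm l}(n),0\}.$$
We suppress their dependence on $p$.

**Dynamics.** The initialization greedily plays solutions of size at most $q$ until each item has two observations. This takes at most $2L$ steps. Each subsequent phase $p=1,2,\dots$ runs as follows, and play stops after step $T$.

1. Choose $A_p$ to maximize $U_A^\mu$ among the *possibly safe* solutions, namely those with $L_A^{\rm v}<\bar\sigma^2$.
2. (Greedy-Split) Scan the items of $A_p$ in any order. Add each item to the current block if the block's total $U^{\rm v}$ stays at most $\bar\sigma^2$. Otherwise start a new block with it.
3. Play the resulting $n_p$ blocks, one per step.

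## 4. Problem-dependent Bounds

Write $\ell=\ln T^2$ and $\ell_{\rm v}=\ln(T^2/\delta)\ge\ell$. The regret due to suboptimality involves the following quantities from HTZ. Terms defined by an empty family of solutions are omitted throughout.

- For $\mathcal C=\mathcal S\cap\mathcal B$ or $\mathcal C=\mathcal S^c\cap\mathcal B$, the *minimum gap* is $\Delta_{i,\mathcal C,\min}=\min_{S\in\mathcal C,\,S\ni i}\Delta_S$.
- The *tension parameter* is $c_i=\max_{S\in\mathcal S^c\cap\mathcal B,\,S\ni i}\big(\Delta_S/\max\{\Delta_S,\Delta^{\rm v}_S/3\}\big)^2$.

For safeness-checking we use one gap for all solutions. For $r\ge1$, let
$$\theta_r(S)=\max\Big\{\frac{\mu^\star-\mu_S}{\sqrt\ell},\ \frac{\sigma_S^2-\bar\sigma^2}{3\sqrt\ell},\ \frac{r\bar\sigma^2-\sigma_S^2}{3\sqrt{\ell_{\rm v}}}\Big\},\qquad \theta_{i,r}=\min_{S\ni i}\theta_r(S). \tag{2}$$
The three entries measure how easily one can tell that $S$ is suboptimal, that it is unsafe, and that its variance is below $r\bar\sigma^2$. Some entries may be negative, but the last two give $\theta_r(S)\ge\Delta_S^{\rm v}/(3\sqrt{\ell_{\rm v}})>0$. Our *hardness parameter* is
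$$H^\circ=81\gamma K\sum_{r=1}^{Q-1}\sum_{i\in E}\theta_{i,r}^{-2}.$$

**Theorem 4.1 (Problem-dependent upper bound).** *For every instance $\Lambda$, every $T\ge2$ and every $\delta=\delta_T\in(0,1)$, PASCombUCB has the following properties.*

*(a) The probability that it ever plays an unsafe solution is at most $21L\delta^4/T^7$. Hence (1) holds whenever $T^7\ge21L\delta^3$.*

*(b) Its regret satisfies*
$$\mathrm{Reg}(T)\le\min\{T\mu^\star,\ \mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)\}+\mathrm{Reg}_3(T),$$
*where*
$$\mathrm{Reg}_1(T)=162\gamma\Big(\sum_{i\in E\setminus S^\star}\frac{K\ln T}{\Delta_{i,\mathcal S\cap\mathcal B,\min}}+\sum_{i\in E}\frac{c_iK\ln T}{\Delta_{i,\mathcal S^c\cap\mathcal B,\min}}\Big),$$
$$\mathrm{Reg}_2(T)=2\mu^\star H^\circ,\qquad \mathrm{Reg}_3(T)=2\mu^\star(L+1).$$
*Moreover $H^\circ\le H(\Delta(\Lambda))/6$, where $H(\Delta(\Lambda))$ is the hardness parameter of HTZ, recalled in (5).*

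*(c) If $\ln(1/\delta_T)=o(T^b)$ for all $b>0$, then $\mathrm{Reg}(T)=o(T^a)$ for all $a>0$.*

The regret bound of HTZ is (b) with $O(\cdot)$ in place of $162\gamma$ and $H(\Delta(\Lambda))$ in place of $H^\circ$.

**Remark 4.2.** Parts (a) and (c) give the consistency claim of HTZ, apart from the finitely many horizons excluded in (a). HTZ state safety with no condition on $T$, but App. C.1 shows that this is false when $L$ is very large relative to $T$. Their own estimate (Lemma A.3 there) yields a failure bound of at least $12L\delta^2/T^4$, so (a) covers every horizon that their estimate covers.

To meet Definition 2.1 at all horizons, the agent can play single items whenever $T^7<21L$. Then $T\le2L$, so the regret is at most $\mathrm{Reg}_3(T)$ and (b) still holds.

## 5. Problem-independent Bounds

**Corollary 5.1 (Problem-independent upper bound).** *If $\Delta_S^{\rm v}\ge\Delta^{\rm v}>0$ for all solutions $S$, then, with an absolute implied constant,*
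$$\mathrm{Reg}(T)=O\Big(\sqrt{KLT\ln T}+\frac{LK^2}{(\Delta^{\rm v})^2}\ln\frac T\delta+KL\Big).$$

As $T\to\infty$, the first term absorbs $KL$ and the $\ln T$ part of the second term. This gives Theorem 5.1 of HTZ.

## 6. Proof Sketch of the Problem-Dependent Upper Bound (Theorem 4.1)

This section states the main lemmas. Complete proofs are in Apps. A and B.

Whether $i\in S_t$ is decided before $W(t)$ is drawn, so the successive observations of each item are i.i.d. We pad them with independent draws, so that $\hat\mu_{i,n}$ and $\hat\sigma^2_{i,n}$ are defined for all $n\le T$. Let $\mathcal E(\omega)$ be the event that
$$|\hat\mu_{i,n}-\mu_i|\le2\,\mathrm{lil}(n,\omega)\quad\text{and}\quad|\hat\sigma^2_{i,n}-\sigma_i^2|\le3\,\mathrm{lil}(n,\omega)\qquad\text{for all }i\in E,\ 2\le n\le T.$$
The "good" event is $\mathcal E=\mathcal E(T^{-2})$. It allows $U_i^\mu$ to fall below $\mu_i$, and we record the shortfall on $S^\star$ as
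$$Z=\frac1{\sqrt\ell}\sum_{i\in S^\star}\max_{2\le n\le T}\big(\mu_i-\hat\mu_{i,n}-\alpha(n)\big)_+.$$
Define the *width* of a set $J\subseteq E$ in phase $p$, and a random factor $\kappa$, by
$$w_p(J)=Z+4\sum_{i\in J}\sqrt{\frac{\gamma}{T_i(p-1)}},\qquad \kappa=\big(Z\sqrt T+8\sqrt{\gamma K}\big)^2.$$
Lemma A.2 shows that $\mathbb E\kappa\le81\gamma K$ when $T\ge L$. Finally, let $P_r$ be the set of phases in which $U^{\rm v}_{A_p}>r\bar\sigma^2$.

We split the regret in the same way as HTZ.

**Lemma 6.1.** *On every sample path, $\sum_{t=1}^T\Delta_{S_t}\le2L\mu^\star+\mathrm R_1+\mathrm R_2$, where*
$$\mathrm R_1=\sum_{p:\,A_p\in\mathcal B}\Delta_{A_p},\qquad \mathrm R_2=2\mu^\star\sum_{r=1}^{Q-1}|P_r|.$$

**Lemma 6.2.** *On $\mathcal E$,*
$$\mathrm R_1\le\kappa\ell\Big(\sum_{i\in E\setminus S^\star}\frac1{\Delta_{i,\mathcal S\cap\mathcal B,\min}}+\sum_{i\in E}\frac{c_i}{\Delta_{i,\mathcal S^c\cap\mathcal B,\min}}\Big).$$

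**Lemma 6.3.** *On $\mathcal E$, $|P_r|\le\kappa\sum_{i\in E}\theta_{i,r}^{-2}$ for every $r\ge1$.*

The last two lemmas hold for the same reason. A phase incurs regret only while the width of $A_p$ is at least the relevant gap. Over any collection of phases, the gaps add up linearly in the item counts, while the widths add up like their square roots. So the total cost $X$ satisfies $X\le\sqrt{\kappa GX}$, where $G$ depends only on the gaps, and therefore $X\le\kappa G$.

# Appendices

- App. A gives the concentration estimates.
- App. B proves Lemmas 6.1–6.3, Theorem 4.1 and Corollary 5.1.
- App. C discusses the horizon condition and compares the proof with earlier ones. The proof does not depend on it.

## A. Auxiliary results

**Lemma A.1 (Hoeffding, 1963).** *Let $\bar Y$ be the average of $n$ i.i.d. $[0,1]$-valued variables, and let $x\ge0$. Each of $\mathbb P[\bar Y-\mathbb E\bar Y\ge x]$ and $\mathbb P[\mathbb E\bar Y-\bar Y\ge x]$ is at most $e^{-2nx^2}$.*

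For $2\le n\le T$ and $0<\omega\le T^{-2}$, we have $\frac23\le\ln((1+\epsilon)n)\le T\le\omega^{-1/2}$. Since $2\gamma\ge1$ and $3\sqrt{3/2}\le4$, this gives
$$e^{-2n\,\mathrm{lil}(n,\omega)^2}\le\frac{3\omega}2,\qquad 3\,\mathrm{lil}(n,\omega)\le4\sqrt{\frac{\gamma\ln(1/\omega)}n}. \tag{3}$$

**Lemma A.2.** *For $0<\omega\le T^{-2}$, $\mathbb P[\mathcal E(\omega)^c]\le21LT\omega^4$. If $T\ge L$, then $\mathbb E\kappa\le81\gamma K$.*

*Proof.* On $[0,1]$, the function $f(x)=x(1-x)$ is $1$-Lipschitz with values in $[0,\frac14]$. We have $\sigma_i^2=f(\mu_i)-\mathbb Ef(W_i)$, and the same identity holds for the empirical distribution. So both inequalities defining $\mathcal E(\omega)$ hold at $(i,n)$ if the sample means of $W_i$ and $2f(W_i)$ are each within $2\,\mathrm{lil}(n,\omega)$ of their expectations. By Lemma A.1 and (3), this fails with probability at most $4(3\omega/2)^4\le21\omega^4$. Now sum over $(i,n)$.

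For the second claim, let $Y_{i,n}=(\mu_i-\hat\mu_{i,n}-\alpha(n))_+$. Lemma A.1 and (3) give
$$\mathbb EY_{i,n}^2=\int_0^\infty\mathbb P[Y_{i,n}>\sqrt y\,]\,dy\le\int_0^\infty e^{-2n(\alpha(n)^2+y)}\,dy\le\frac{1}{nT^2}.$$
By Cauchy–Schwarz and $\sum_{n=2}^T1/n\le\ell/2$,
$$\mathbb E[TZ^2]\le\frac{T|S^\star|}{\ell}\sum_{i\in S^\star}\sum_{n=2}^T\mathbb EY_{i,n}^2\le\frac{|S^\star|^2}{2T}\le\frac{KL}{2T}\le\gamma K.$$
The triangle inequality in $L^2$ now gives $\sqrt{\mathbb E\kappa}\le9\sqrt{\gamma K}$. ∎

## B. Proof of the Upper Bound

### B.1 Proof scheme of the problem-dependent upper bound

The first lemma bounds three gaps by one width. The second sums the width over phases.

**Lemma B.1.** *On $\mathcal E$, in every phase $p$,*
$$\Delta_{A_p}\le\sqrt\ell\,w_p(A_p\setminus S^\star),\qquad \sigma^2_{A_p}-\bar\sigma^2\le3\sqrt\ell\,w_p(A_p),\qquad U^{\rm v}_{A_p}-\sigma^2_{A_p}\le3\sqrt{\ell_{\rm v}}\,w_p(A_p). \tag{4}$$
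*Moreover, $A_p\setminus S^\star\neq\emptyset$ unless $A_p=S^\star$.*

*Proof.* Write $A=A_p$. On $\mathcal E$ we have $L_i^{\rm v}\le\sigma_i^2$, so $S^\star$ is possibly safe. Hence $U^\mu_{S^\star\setminus A}\le U^\mu_{A\setminus S^\star}$. Every $U_i^\mu$ is positive, so $A$ is not a proper subset of $S^\star$. Also, by the definitions of $Z$ and $\mathcal E$,
$$\mu_{S^\star\setminus A}-\sqrt\ell Z\le U^\mu_{S^\star\setminus A}\le U^\mu_{A\setminus S^\star}\le\mu_{A\setminus S^\star}+\sum_{i\in A\setminus S^\star}3\alpha(T_i(p-1)).$$
Since $L_A^{\rm v}<\bar\sigma^2$ and $\beta_{\rm l}\le\beta_{\rm u}$, the event $\mathcal E$ also gives
$$\sigma_A^2-\bar\sigma^2\le\sigma_A^2-L_A^{\rm v}\le\sum_{i\in A}2\beta_{\rm l}(T_i(p-1)),\qquad U_A^{\rm v}-\sigma_A^2\le\sum_{i\in A}2\beta_{\rm u}(T_i(p-1)).$$
Bounding the three sums by (3) yields (4). ∎

**Lemma B.2 (Self-bounding).** *Let $I\subseteq E$ and let $a_i,d_i>0$ for $i\in I$. Let $P$ be a set of phases. Suppose that each $p\in P$ has a number $x_p$ and a nonempty set $J_p\subseteq A_p\cap I$ with*
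$$d_i\le x_p\le a_i\,w_p(J_p)\qquad\text{for all }i\in J_p.$$
*Then $\sum_{p\in P}x_p\le\kappa\sum_{i\in I}a_i^2/d_i$.*

*Proof.* Put $X=\sum_{p\in P}x_p$, $G=\sum_{i\in I}a_i^2/d_i$ and $N_i=|\{p\in P:i\in J_p\}|$. Then
$$\sum_{i\in I}d_iN_i=\sum_{p\in P}\sum_{i\in J_p}d_i\le KX.$$
For $i\in J_p$ we have $a_i\le\sqrt{Gd_i}\le\sqrt{Gx_p}$. Using the hypothesis at the item of $J_p$ with the smallest $a_i$, we get
$$x_p\le Z\sqrt{Gx_p}+4\sqrt\gamma\sum_{i\in J_p}\frac{a_i}{\sqrt{T_i(p-1)}}.$$
For fixed $i$, the counts $T_i(p-1)$ in the $N_i$ phases with $i\in J_p$ are distinct positive integers. Their inverse square roots therefore sum to at most $2\sqrt{N_i}$. Sum over the at most $T$ phases of $P$, and apply Cauchy–Schwarz to each of the two terms:
$$X\le Z\sqrt G\sum_{p\in P}\sqrt{x_p}+8\sqrt\gamma\sum_{i\in I}a_i\sqrt{N_i}\le Z\sqrt{GTX}+8\sqrt{\gamma GKX}=\sqrt{\kappa GX}.$$
Hence $X\le\kappa G$. ∎

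### B.2 Upper bound decomposition

*Proof of Lemma 6.1.* Each step costs at most $\mu^\star$, so the initialization costs at most $2L\mu^\star$. A complete phase costs $\Delta_{A_p}+(n_p-1)\mu^\star$. A phase cut short by the horizon costs at most $(n_p-1)\mu^\star$. It thus suffices to show that
$$n_p-1\le2\,|\{r\in[Q-1]:p\in P_r\}|.$$

We use the usual argument for next-fit bin packing (Johnson, 1974). Assume $n_p\ge2$ and let $m=\lfloor n_p/2\rfloor$. Any two consecutive blocks have total $U^{\rm v}$ above $\bar\sigma^2$. Pairing the blocks gives
$$m\bar\sigma^2<U^{\rm v}_{A_p}\le K\sigma^2\le Q\bar\sigma^2.$$
So $m\le Q-1$ and $p\in P_1\cap\dots\cap P_m$, while $n_p-1\le2m$. ∎

### B.3 Regret due to suboptimality

*Proof of Lemma 6.2.* We apply Lemma B.2 twice, with $x_p=\Delta_{A_p}$. On the phases with $A_p\in\mathcal S\cap\mathcal B$, Lemma B.1 lets us take
$$J_p=A_p\setminus S^\star,\qquad a_i=\sqrt\ell,\qquad d_i=\Delta_{i,\mathcal S\cap\mathcal B,\min}\qquad(i\notin S^\star).$$
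On the phases with $A_p\in\mathcal S^c\cap\mathcal B$, the definition of $c_i$ and (4) give, for each $i\in A_p$,
$$\Delta_{A_p}\le\sqrt{c_i}\,\max\{\Delta_{A_p},\Delta^{\rm v}_{A_p}/3\}\le\sqrt{c_i\ell}\;w_p(A_p).$$
Here we take $J_p=A_p$, $a_i=\sqrt{c_i\ell}$ and $d_i=\Delta_{i,\mathcal S^c\cap\mathcal B,\min}$. Adding the two bounds proves the lemma. ∎

### B.4 Regret due to safeness-checking

*Proof of Lemma 6.3.* If $p\in P_r$, then (4) shows that each entry of $\theta_r(A_p)$ is at most $w_p(A_p)$. Hence $1\le w_p(A_p)/\theta_{i,r}$ for all $i\in A_p$. Apply Lemma B.2 with $x_p=d_i=1$, $J_p=A_p$ and $a_i=1/\theta_{i,r}$. ∎

**Comparison of the hardness parameters.** HTZ define $H(\Delta(\Lambda))=H(1,\Lambda)$ in their App. B.4 by summing functions $g_{\mathcal C}$ over $r$, over items and over four classes $\mathcal C$. Writing each two-branch definition of $g_{\mathcal C}$ as a maximum, their parameter is
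$$H(\Delta(\Lambda))=259.2\,\gamma K\sum_{r=1}^{Q-1}\sum_{i\in E}\sum_{\mathcal C}\ \max_{S\in\mathcal C,\,S\ni i}\frac{2+e_{i,\mathcal C}}{y_r(S)^2}. \tag{5}$$
The $e_{i,\mathcal C}$ are nonnegative lower-order terms, whose values we do not need. The gaps are
$$y_r(S)=\begin{cases}\dfrac{(r-1)\bar\sigma^2+\Delta_S^{\rm v}}{3\sqrt{\ell_{\rm v}}},&S=S^\star,\\[2ex]\max\Big\{\dfrac{\Delta_S}{\sqrt\ell},\dfrac{\Delta_S^{\rm v}}{3\sqrt{\ell_{\rm v}}},\dfrac{(r-1)\bar\sigma^2}{3\sqrt{\ell_{\rm v}}}\Big\},&S\in\mathcal S\cap\mathcal B,\\[2ex]\max\Big\{\dfrac{\Delta_S^{\rm v}}{3\sqrt\ell},\dfrac{(r-1)\bar\sigma^2}{3\sqrt\ell+3\sqrt{\ell_{\rm v}}}\Big\},&S\in\mathcal R,\\[2ex]\max\Big\{\dfrac{\Delta_S}{\sqrt\ell},\dfrac{\Delta_S^{\rm v}}{3\sqrt\ell},\dfrac{(r-1)\bar\sigma^2}{3\sqrt\ell+3\sqrt{\ell_{\rm v}}}\Big\},&S\in\mathcal S^c\cap\mathcal B.\end{cases}$$

For safe $S$, the third entry of (2) equals $((r-1)\bar\sigma^2+\Delta_S^{\rm v})/(3\sqrt{\ell_{\rm v}})$. For unsafe $S$, the second entry equals $\Delta_S^{\rm v}/(3\sqrt\ell)$. Adding the numerators and the denominators of these two entries gives a weighted average of them, so for every $S$,
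$$\theta_r(S)\ge\frac{(r-1)\bar\sigma^2}{3\sqrt\ell+3\sqrt{\ell_{\rm v}}}. \tag{6}$$
Thus $\theta_r(S)\ge y_r(S)$ for every $S$. The solution attaining $\theta_{i,r}$ lies in one of the four classes, and $6\cdot81\le2\cdot259.2$. Therefore $H^\circ\le H(\Delta(\Lambda))/6$.

### B.5 Proofs of Theorem 4.1 and Corollary 5.1

*Proof of Theorem 4.1.* (a) Solutions played during initialization have variance at most $q\sigma^2\le\bar\sigma^2$. On $\mathcal E(\delta T^{-2})$ we have $\sigma_i^2\le U_i^{\rm v}$ in every phase, so each block $S$ has $\sigma_S^2\le U_S^{\rm v}\le\bar\sigma^2$. No solution has variance exactly $\bar\sigma^2$, so all these solutions are safe. By Lemma A.2, the event fails with probability at most $21L\delta^4/T^7$.

(b) Always $\mathrm{Reg}(T)\le T\mu^\star$. This handles the first entry of the minimum, and the whole bound when $T\le2L+2$. Suppose $T>2L+2$. Lemma A.2 gives $T\,\mathbb P[\mathcal E^c]\le21L/T^6\le1$ and $\mathbb E\kappa\le81\gamma K$. By Lemmas 6.1–6.3,
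$$\begin{aligned}\mathrm{Reg}(T)&\le2L\mu^\star+T\mu^\star\,\mathbb P[\mathcal E^c]+\mathbb E[(\mathrm R_1+\mathrm R_2)\mathbf 1_{\mathcal E}]\\&\le(2L+1)\mu^\star+\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T).\end{aligned}$$
The comparison with $H(\Delta(\Lambda))$ was proved in App. B.4.

(c) Since $\theta_r(S)\ge\Delta_S^{\rm v}/(3\sqrt{\ell_{\rm v}})$, part (b) gives $\mathrm{Reg}(T)=O(\ln T+\ln(1/\delta_T))$ on each fixed instance. ∎

*Proof of Corollary 5.1.* As $\mu^\star\le K$, we may assume $T>2L+2$. Let $N_i$ count the phases with $i\in A_p$, so that $\sum_iN_i\le KT$. On $\mathcal E$, (4) and Cauchy–Schwarz give
$$\mathrm R_1\le\sqrt\ell\Big(TZ+8\sqrt\gamma\sum_i\sqrt{N_i}\Big)\le\sqrt{\kappa\ell LT}.$$
The right side has expectation at most $9\sqrt{\gamma KLT\ell}$.

Next, $\theta_{i,1}\ge\Delta^{\rm v}/(3\sqrt{\ell_{\rm v}})$. By (6) and $\bar\sigma^2\ge\Delta^{\rm v}_{S^\star}\ge\Delta^{\rm v}$, we also have $\theta_{i,r}\ge(r-1)\Delta^{\rm v}/(6\sqrt{\ell_{\rm v}})$. Summing over $r$ gives $H^\circ=O(KL\ell_{\rm v}/(\Delta^{\rm v})^2)$. Insert these two estimates into the proof of (b). ∎

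## C. Additional Discussions

### C.1 Discussion on the horizon condition

Fix $T\ge12$ and $\delta\in(0,1)$ such that $\beta_{\rm u}(n)<1/8$ for $T/3\le n\le T$. If $\ln(1/\delta_T)=o(T)$, then by (3) every large $T$ qualifies. We show that (1) fails on an instance with sufficiently many items.

Let $K=L$ and $\mathcal A_K=2^E$. Take independent Bernoulli rewards with $\mu_1=0.4$ and $\mu_i=0.5$ for $i\ge2$. Put $\sigma^2=1/4$ and $\bar\sigma^2=L/4-1/8$. Then $E$ is the only unsafe solution, $S^\star=E\setminus\{1\}$, and $q=L-1$.

Sample variances are at most $1/4$, so $L_i^{\rm v}\le1/4-b$ for some $b>0$ that does not depend on $L$. For large $L$, the set $E$ is therefore always possibly safe, and $A_p=E$ in every phase. The initialization takes at most four steps and each phase takes at most two. Hence phase $\lfloor T/2\rfloor-2$ is reached, and each item has at least $T/3$ observations when it starts.

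With probability at least $1-(1-2^{-T})^{L-1}$, some item has reward $1$ at all $T$ steps. In that phase this item has $U_i^{\rm v}<1/8$, so
$$U_E^{\rm v}<\frac{L-1}4+\frac18=\bar\sigma^2.$$
The algorithm then plays the unsafe solution $E$ without splitting it. As $L\to\infty$, the probability of a violation tends to $1$.

### C.2 Comparisons

**Comparison with Hou et al. (2023).** The model, the algorithm, the theorem and the decomposition in Lemma 6.1 are theirs. The other parts of their proof are replaced as follows.

| Original proof | This proof |
|---|---|
| A finite-time law of the iterated logarithm, and inversion of its radius | Hoeffding's inequality and (3) |
| Two infinite families of events, and an optimization over sorted gaps | Lemma B.2 |
| A lemma merging events with different confidence levels | Normalization of the entries in (2) |
| Four classes for safeness-checking, with subcases for confidence levels and for $r$ | The three-sentence proof of Lemma 6.3 |

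**Comparison with Wang and Chen (2017).** With $Z=0$, equal $a_i$ and $x_p=\Delta_{A_p}$, Lemma B.2 gives the known unconstrained bound, which reverse amortization also proves briefly. Substituting reverse amortization into the original proof would address only the second row of the table. Lemma B.2 needs no sampling thresholds, and it also absorbs the shortfall $Z$. This is why Hoeffding's inequality suffices to obtain the constant $2\mu^\star(L+1)$ for every $T$ and every $\epsilon$.
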